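# Landmarks versus dimensions: the worst case of Landmark MDS

Claude

*Autonomous unpublished manuscript*

**Running title:** The worst case of Landmark MDS.

**Abstract:** Landmark MDS (LMDS) embeds $n$ of $N$ data points in $K$ dimensions, triangulates the rest, and keeps the leading $k$ principal coordinates. For Euclidean data we determine how closely it can approach classical MDS when the landmarks are chosen in the best possible way. Error is measured on the inner-product matrix, in the Schatten $p$-norm. If $2\le k\le K<n$ and $N/n$ exceeds an absolute constant, the worst-case relative excess error has order $(N/n)^{1-1/p}(k/K)^{1/p}$. The constants are absolute when $K/k$ is large enough; otherwise the upper constant is polynomial in $k$. In particular, for fixed $K=k\ge2$, guaranteeing a bounded error ratio in the Frobenius norm requires a fixed proportion of the data to be landmarks. In the trace norm, for fixed $K=k$ and $k<n=o(N)$, the worst-case ratio tends to $k+1$, which $k+1$ landmarks already achieve.

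**Keywords:** multidimensional scaling, landmarks, Nyström method, lower bounds, subset selection

## 1 Introduction

Classical multidimensional scaling (MDS) converts the distances between $N$ objects into coordinates in $\mathbb R^k$ [1]. On Euclidean data its output is optimal: no $k$-dimensional configuration has an inner-product matrix closer to that of the data, in any unitarily invariant norm [2]. The Landmark MDS algorithm of de Silva and Tenenbaum [3] is a cheaper substitute, which uses only the distances to $n$ chosen points.

De Silva and Tenenbaum show that LMDS is exact on $k$-dimensional data spanned by the landmarks, and stable to first order. Non-asymptotic stability bounds were obtained later in [4]. For data of higher dimension, Proposition 8 of [3] says informally that LMDS succeeds when the landmarks have nearly the same principal subspace as the data. This leaves open whether such landmarks exist. The same paper offers two pieces of practical advice: take more landmarks than the minimum, and work in a higher dimension $K$ before cutting down to $k$.

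We determine what these two measures can achieve in the worst case. Suppose that $2\le k\le K<n$ and that $N/n$ exceeds a constant. With the best possible landmarks, the Frobenius error of LMDS exceeds that of classical MDS by a worst-case relative amount of order
$$\sqrt{\frac{kN}{nK}}.$$
This holds up to absolute constants when $K/k$ is large enough, and up to a power of $k$ in general. There is a corresponding law in every Schatten norm. The obstruction is a conflict between two needs. Some directions can only be estimated by averaging over many landmarks, but the noise in those landmarks then fills all $K$ dimensions and pushes other directions out.

The closest earlier results concern the Nyström method, of which LMDS is an instance [5]. Wang and Zhang [6] proved a lower bound of order $\sqrt{1+kN/n^2}$ on its Frobenius error ratio, for every choice of columns. That bound is compatible with a constant ratio at $n\approx\sqrt{kN}$, and with ratio $1+\alpha$ at $n\approx\sqrt{kN/\alpha}$. We show that a constant ratio needs $n$ of order $N$ when $K=k\ge2$. We also show that ratio $1+\alpha$ needs $n$ of order at least $\min\{N,\sqrt{kN}/\alpha\}$, whatever the value of $K$.

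Section 2 recalls the algorithm and states the results. Section 3 constructs the examples which give the lower bounds. Section 4 proves the matching upper bounds, and Section 5 discusses related work.

## 2 Landmark MDS

Let $x_1,\dots,x_N$ be mean-centred points in a Euclidean space of any dimension, forming the rows of a matrix $X$. Repeated points are allowed. The inner-product matrix $B=XX^{\mathrm T}$ and the scatter matrix $C=X^{\mathrm T}X$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, extended by zeros.

By Theorem 3 of [3], triangulation acts on Euclidean data as an orthogonal projection. The algorithm can therefore be described as follows.

1. Choose a set $S$ of at most $n$ landmarks.
2. Form their scatter matrix $C_S=\sum_{i\in S}(x_i-\bar x_S)(x_i-\bar x_S)^{\mathrm T}$, with eigenvalues $\nu_1\ge\nu_2\ge\cdots$. Let $P$ project onto its leading $K$ eigenvectors, omitting any with eigenvalue zero. Put $Q=I-P$.
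3. Project all the data. The resulting inner-product matrix is $\tilde B=XPX^{\mathrm T}$.
4. Keep the leading $k$ principal coordinates. The final inner-product matrix $\hat B$ is a best approximation to $\tilde B$ of rank at most $k$.

The basic version has $K=k$. All our bounds hold however ties between eigenvalues are broken. We will often use the identity
$$z^{\mathrm T}C_Sz=\min_c\sum_{i\in S}(x_i^{\mathrm T}z+c)^2. \tag{1}$$
It shows that $C_S$ increases with $S$, and that $C_S\preceq\sum_{i\in S}x_ix_i^{\mathrm T}\preceq C$.

### 2.1 The worst case

Write $\|\cdot\|_p$ for the $\ell^p$ norm of the singular values, and $\|\cdot\|$ for the operator norm. The norms used to justify classical MDS in [3] are $p=2$ and $p=\infty$. The case $p=1$ measures lost variance. Classical MDS has error
$$\mathrm{opt}_p=\|(\lambda_{k+1},\lambda_{k+2},\dots)\|_p.$$
Define
$$R_p=R_p(k,K,n,N)=\sup_X\ \min_{|S|\le n}\ \frac{\|B-\hat B\|_p}{\mathrm{opt}_p},$$
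where the supremum is over Euclidean data sets of $N$ points with $\mathrm{opt}_p>0$. A lower bound on $R_p$ applies to every rule for selecting landmarks. Throughout, we put
$$\rho=N/n,\qquad \varepsilon=\rho^{\,1-1/p}\,(k/K)^{1/p}.$$

**Theorem 1** *There is an absolute constant $A$ with the following properties. Let $2\le k\le K<n\le N$ and $1\le p\le\infty$.*

1. *If $N\ge An$, then $R_p\ge1+\varepsilon/A$.*
2. *If $K\ge Ak$, then $R_p\le1+A\varepsilon$.*
3. *In all cases, $R_p\le1+Ak^A\varepsilon$.*

*In parts 2 and 3, one landmark set serves for all $p$.*

Some extra dependence on $k$ is unavoidable in part 3. In the trace norm we can identify it exactly.

**Theorem 2** *Fix $K=k\ge1$. Let $N\to\infty$, with $k<n\le N$ and $n/N\to\theta$.*

1. *If $\theta=0$, then $R_1\to k+1$.*
2. *If $\theta>0$, every limit point of $R_1$ lies between $\min\{k,1/\theta\}$ and $\min\{k+1,1/\theta\}$. In particular, $R_1\to1/\theta$ when $\theta\ge1/k$.*

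For example, take $K=k=10$ and $N$ large. Eleven well-chosen landmarks always give a ratio of at most $11$. Allowing a tenth of the data to be landmarks improves the worst case only to $10$.

### 2.2 The final PCA step

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $B-\hat B$. Note that $\hat B\preceq\tilde B\preceq B$.

**Lemma 3** *We have $\mu_j\ge\lambda_{k+j}$ for all $j$. If $\|QCQ\|\le t$, then $\|B-\hat B\|_p\le\mathrm{opt}_p+k^{1/p}t$.*

**Proof.** The first claim is Weyl's inequality, since $\hat B$ has rank at most $k$. For the second, $\|B-\tilde B\|=\|QCQ\|\le t$, so $\mu_j\le t+\lambda_{k+j}(\tilde B)\le t+\lambda_{k+j}$. Also
$$\sum_j(\mu_j-\lambda_{k+j})=\sum_{j\le k}\bigl(\lambda_j-\lambda_j(\tilde B)\bigr)\le kt.$$
A sequence in $[0,t]$ with sum at most $kt$ has $\ell^p$ norm at most $k^{1/p}t$. □

## 3 Examples

The first two examples prove part 1 of Theorem 1. In both, $k\ge2$ and $\rho$ exceeds a large absolute constant.

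We specify at most $N/2$ vectors, called *generators*, which form the rows of a matrix $Y$. The data consist of the generators, their negatives, and enough copies of the origin to make $N$ points. A generator is *touched* if it or its negative is a landmark.

For any $M$, the matrix $XMX^{\mathrm T}$ is an isometric copy of $2YMY^{\mathrm T}$. In Sections 3.1 and 3.2 we may therefore take $B=YY^{\mathrm T}$ and $\tilde B=YPY^{\mathrm T}$, with $\hat B$, $\lambda_j$ and $\mu_j$ defined accordingly. Error ratios are unchanged. The matrix $C_S$ keeps its meaning, so now $\nu_j\le2\lambda_j$. Put $D=B-\tilde B=YQY^{\mathrm T}$.

The generators fall into $k$ *blocks*, which lie in mutually orthogonal subspaces. Let $F_a$ be the span of the touched generators in block $a$. The range of $P$ lies in $\bigoplus_aF_a$. Hence, for vectors $e_a$ in the respective subspaces,
$$\operatorname{Gram}(Qe_1,\dots,Qe_k)\succeq\operatorname{diag}\bigl(\operatorname{dist}(e_a,F_a)^2\bigr). \tag{2}$$

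Set
$$g=\lfloor k/2\rfloor,\qquad b=k-g,\qquad m=\lfloor K\rho/(8g)\rfloor,\qquad m'=\lfloor N/(8b)\rfloor.$$
Then $g\ge k/3$, $m\ge K\rho/(16g)$ and $m'\ge N/(16b)$. Both $gm$ and $bm'$ are at most $N/8$.

In each example, $g$ of the blocks contain a *cluster*. This consists of $m$ generators with Gram matrix $I+(\lambda-1)J/m$, where $J$ is the all-ones matrix and $\lambda\ge\rho$. Its eigenvalues are $\lambda,1,\dots,1$, and its *axis* is the unit vector $e=(\lambda m)^{-1/2}\sum_iy_i$. Clusters are standard in lower bounds of this type [6]. We use them to force a dilemma.

**Lemma 4** *Every landmark set satisfies at least one of the following.*

*(a) $\nu_K\ge1$, and hence $P\preceq C_S$.*

*(b) At least $k/6$ clusters satisfy $\lambda\operatorname{dist}(e,F)^2\ge\rho/136$, where $e$ is the axis of the cluster and $F$ is the span of its touched generators.*

**Proof.** Suppose that more than $K$ cluster generators are touched. Take $K+1$ landmarks coming from distinct ones. Their Gram matrix dominates $I$, so after centring it has $K$ eigenvalues at least $1$. By (1), this gives (a).

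Otherwise, at least $g/2$ clusters have $s\le2K/g\le32m/\rho\le m/2$ touched generators. In such a cluster, project the untouched generators onto $F^\perp$. Their Gram matrix is the Schur complement
$$I+\frac{J}{s+m/(\lambda-1)}.$$
Summing its entries gives
$$\lambda\operatorname{dist}(e,F)^2\ge\frac{(m-s)^2}{m\,(s+m/(\lambda-1))}\ge\frac1{4(32/\rho+2/\rho)}=\frac{\rho}{136}.\qquad\square$$

### 3.1 Example: clusters and lines

Take $g$ clusters with $\lambda=\rho$. Each remaining block is a *line*: $m'$ copies of $\beta e_a$, where $e_a$ is a unit vector and $\beta^2=b/(8n)$. A line contributes the eigenvalue $m'\beta^2\ge\rho/128$. Apart from its $k$ large eigenvalues, $B$ has $g(m-1)\le K\rho/8$ nonzero eigenvalues, all equal to $1$.

In case (b) of Lemma 4, inequality (2) shows that $D$ has at least $k/6$ eigenvalues of size at least $\rho/136$.

In case (a), the lines are crowded out. Summing over them,
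$$\sum_a|Pe_a|^2\le\sum_ae_a^{\mathrm T}C_Se_a\le n\beta^2=b/8.$$
The Gram matrix of these vectors $Qe_a$ therefore has at least $3b/4$ eigenvalues of size at least $1/2$.

In either case $D$, and hence $B-\hat B$, has at least $k/6$ eigenvalues of size at least $\rho/256$. Applying Lemma 3 to the remaining eigenvalues, we obtain
$$R_p^p\ge1+\frac{(k/6)(\rho/512)^p}{K\rho/8}\ge1+(\varepsilon/512)^p \tag{3}$$
for finite $p$, and $R_\infty\ge\rho/256$.

This proves part 1 of Theorem 1 when $\varepsilon\ge1024$, which includes $p=\infty$. It also covers $K<3k$. In that case, if $p\ge2$ then $\varepsilon\ge\sqrt{\rho/3}\ge1024$. If $p<2$ then $\varepsilon\ge1/3$, and (3) gives $R_p\ge(1+(\varepsilon/512)^2)^{1/2}$.

### 3.2 Example: near ties

It remains to treat $K\ge3k$ and $\varepsilon<1024$. For small $\varepsilon$, the excess given by (3) is only of order $\varepsilon^p$. To obtain order $\varepsilon$, we arrange that a small loss of variance makes Step 4 resolve a near tie wrongly.

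Put
$$\lambda=\rho+(K\rho/k)^{1/p}=\rho(1+1/\varepsilon),\qquad\sigma=10^{-4}\rho,\qquad\eta=10^{-4}\sigma,\qquad\omega=\eta/\lambda.$$
Take $g$ clusters with parameter $\lambda$. Each of the other $b$ blocks contains a *balance*. For orthonormal vectors $e_a,f_a$, this consists of one heavy generator and $m'$ copies of a light generator:
$$y_a=\frac{\sqrt\lambda\,e_a+\sqrt\sigma\,f_a}{\sqrt2},\qquad y_a'=\frac{\sqrt\lambda\,e_a-\sqrt\sigma\,f_a}{\sqrt{2m'}}.$$
A balance has eigenvalue $\lambda$ along its axis $e_a$, and eigenvalue $\sigma$ along $f_a$.

Finally, add to each of the $k$ blocks a *reference* generator
$$h_a=\sqrt\lambda\,\bigl(\omega e_a+\sqrt{1-\omega^2}\,e_a'\bigr),$$
where $e_a$ is the axis of the block and $e_a'$ is a unit vector in a new orthogonal direction.

The spectrum of $B$ is explicit. Let $u_a$ be the leading unit eigenvector of the Gram matrix of the cluster or balance, extended by zeros, so that $Y^{\mathrm T}u_a=\sqrt\lambda\,e_a$. Let $\delta_a$ be the coordinate vector of the reference, so that $Y^{\mathrm T}\delta_a=h_a$. Then $(u_a\pm\delta_a)/\sqrt2$ is an eigenvector of $B$ with eigenvalue $\lambda\pm\eta$. Write $\Pi_\pm$ for the two eigenprojections, each of rank $k$, and put $\Pi_0=I-\Pi_+-\Pi_-$.

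The other nonzero eigenvalues are $\sigma$, occurring $b$ times, and $1$, occurring $g(m-1)$ times. Our choice of $\lambda$ gives
$$\mathrm{opt}_p^p\le3k(\lambda-\eta)^p. \tag{4}$$

Let $T$ be the range of $\Pi_++\Pi_-$, and let $V=T\cap\ker\hat B$. Thus $k\le\dim V\le2k$. We write $\Pi_V$ for the orthogonal projection onto $V$, and similarly for other subspaces. Classical MDS would discard exactly the range of $\Pi_-$. The next result says that LMDS cannot come close to doing so.

**Proposition 5** *For every landmark set, $\operatorname{tr}(\Pi_V\Pi_+)\ge k/400$.*

Granting this, we finish the lower bound. On $V$, the quadratic form of $B-\hat B$ equals that of $(\lambda-\eta)I+2\eta\Pi_+$. Since $\dim V\le2k$,
$$\sum_{j\le k}\mu_j\ge k(\lambda-\eta)+k\eta/400.$$
Convexity of the $\ell^p$ norm gives
$$\|B-\hat B\|_p\ge\mathrm{opt}_p+\sum_j(\lambda_{k+j}/\mathrm{opt}_p)^{p-1}(\mu_j-\lambda_{k+j}).$$
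Every summand is nonnegative by Lemma 3. Keeping those with $j\le k$ and using (4),
$$R_p-1\ge\frac{\eta}{1200\lambda}=\frac{10^{-8}}{1200}\cdot\frac{\varepsilon}{1+\varepsilon}.$$
As $\varepsilon<1024$, this proves part 1 of Theorem 1.

**Proof of Proposition 5.** There are four steps.

*Step 1: neglected blocks.* Call a block *neglected* if its reference is untouched, or if all its other generators are untouched. In the first case put $x=\delta_a-\omega u_a$, and in the second put $x=u_a-\omega\delta_a$. Then $Y^{\mathrm T}x$ is orthogonal to every touched generator, so $x\in V$. Also $|\Pi_+x|^2\ge|x|^2/4$.

Vectors from different blocks are orthogonal. So if $\ell$ blocks are neglected, then $\operatorname{tr}(\Pi_V\Pi_+)\ge\ell/4$. From now on we may assume $\ell<k/100$.

In particular, some landmark $y$ comes from a cluster. Since $\lambda\le2K\rho/k\le16m$, it satisfies $|y|^2\le17$. Since $K\ge3k$, we have $\nu_{K+1}\le2\lambda_{K+1}\le2$. For any other landmark $x$ we have $(x-y)(x-y)^{\mathrm T}\preceq2C_S$, and so $|Q(x-y)|\le2$. Therefore
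$$|Qx|\le7\quad\text{for every touched generator }x. \tag{5}$$

*Step 2: many axes lose variance.* Let $U$ be the span of the $u_a$. The compression of $D$ to $U$ is $\lambda\operatorname{Gram}(Qe_1,\dots,Qe_k)$. We claim that it has at least $k/8$ eigenvalues of size at least $\sigma/4$.

First note that touching $h_a$ reduces $\operatorname{dist}(e_a,F_a)^2$ by a factor of at worst $1-\omega^2$. Indeed, a unit vector in the span of the cluster or balance can be made orthogonal to $h_a$ by adding a multiple of $e_a'$. This raises its squared norm to at most $1/(1-\omega^2)$.

In case (b) of Lemma 4, the claim now follows from (2). It also follows from (2) if at least $b/2$ heavy generators are untouched, because $e_a$ has squared distance $\sigma/(\lambda+\sigma)$ from the span of $y_a'$.

We are left with case (a), and a set $\mathcal A$ of more than $b/2$ balances whose heavy generators are touched. For $a\in\mathcal A$, define
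$$z_a=f_a-\sqrt{\sigma/\lambda}\,\Bigl(e_a-\frac{\omega}{\sqrt{1-\omega^2}}\,e_a'\Bigr).$$
This vector is orthogonal to $y_a$ and $h_a$, and has inner product $-\sqrt{2\sigma/m'}$ with $y_a'$. Since $P\preceq C_S$,
$$\sum_{a\in\mathcal A}|Pz_a|^2\le2\sigma n/m'\le64\cdot10^{-4}|\mathcal A|.$$
Also $|z_a-f_a|^2\le2\cdot10^{-4}$, so $\sum_{\mathcal A}|Pf_a|^2\le132\cdot10^{-4}|\mathcal A|$. Now write
$$\sqrt{\lambda/\sigma}\,Qe_a=-f_a+\bigl(Pf_a+\sqrt{2/\sigma}\,Qy_a\bigr).$$
By (5), the bracketed vectors have total squared norm at most $|\mathcal A|/8$ once $\rho$ is large. The $f_a$ are orthonormal. Hence the matrix with columns $\sqrt{\lambda/\sigma}\,Qe_a$ has at least $|\mathcal A|/2\ge k/8$ singular values of size at least $1/2$.

This proves the claim. Thus there is a subspace $W\subseteq U$ with
$$\dim W\ge k/8,\qquad\Pi_UD\,\Pi_U\succeq(\sigma/4)\Pi_W. \tag{6}$$

*Step 3: the output avoids $W$.* Put $L=(\lambda+\eta)I-\tilde B$. From the spectrum of $B$,
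$$L\succeq D+(\lambda/2)\Pi_0.$$
For a block which is not neglected, (5) gives $\delta_a^{\mathrm T}L\delta_a=\eta+|Qh_a|^2\le2\eta$. So the smallest $k-\ell$ eigenvalues of $L$ sum to at most $2k\eta$.

The references of these blocks, together with $y$, are linearly independent. Hence $C_S$, $\tilde B$ and $\hat B$ all have rank at least $k-\ell$. Take the span of the leading $k-\ell$ eigenvectors of $\hat B$. Let $\Pi$ project onto the part of this span which is orthogonal to the $\delta_a$ of the neglected blocks. Then
$$\operatorname{tr}\Pi\ge k-2\ell,\qquad\operatorname{tr}(\Pi D)\le2k\eta,\qquad\operatorname{tr}(\Pi\Pi_0)\le4k\eta/\lambda. \tag{7}$$

Let $\Delta$ project onto the span of the $\delta_a$ of the remaining blocks, so that $\Pi_U\Pi=\Pi-\Delta\Pi-\Pi_0\Pi$. By (5),
$$\|D^{1/2}\Delta\Pi\|_2^2\le49k\le k\eta.$$
Since $D\preceq B$,
$$\|D^{1/2}\Pi_0\Pi\|_2^2\le\sigma\operatorname{tr}(\Pi\Pi_0)\le k\eta.$$
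With (7), these give $\|D^{1/2}\Pi_U\Pi\|_2^2\le12k\eta$. By (6),
$$\operatorname{tr}(\Pi\Pi_W)\le48k\eta/\sigma. \tag{8}$$

*Step 4: counting dimensions.* The maps $w\mapsto\sqrt2\,\Pi_\pm w$ are isometries on $U$, and $\Pi_+w=w-\Pi_-w$ there. Apply this to an orthonormal basis of $W$, and complete its image to an orthonormal basis of the range of $\Pi_+$. We find
$$\operatorname{tr}(\Pi\Pi_+)\le k-\dim W+4\operatorname{tr}(\Pi\Pi_W)+2\operatorname{tr}(\Pi\Pi_-).$$
Since $\Pi_++\Pi_-+\Pi_0=I$, estimates (6)–(8) yield
$$3\operatorname{tr}(\Pi\Pi_-)\ge k/8-2\ell-196k\eta/\sigma\ge k/12.$$

Let $V'$ be the orthogonal complement of $V$ in $T$. It is the projection onto $T$ of the range of $\hat B$. So $\dim V'\le k$ and $\Pi_T\Pi\,\Pi_T\preceq\Pi_{V'}$. Therefore
$$\operatorname{tr}(\Pi_V\Pi_+)=k-\operatorname{tr}(\Pi_{V'}\Pi_+)\ge\operatorname{tr}(\Pi_{V'}\Pi_-)\ge\operatorname{tr}(\Pi\Pi_-)\ge k/36.\qquad\square$$

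### 3.3 Example: a simplex with one diffuse vertex

We now prove the lower bounds in Theorem 2. The construction starts from the nearly flat simplex which makes the factor $k+1$ sharp for selecting $k$ columns [7]. We spread one of its vertices over almost the whole data set.

Let $G$ be a positive definite matrix with $\|G\|=1$. Let $v_0,\dots,v_k$ be a basis of $\mathbb R^{k+1}$ with Gram matrix $G^{-1}$. Before centring, the data consist of $v_1,\dots,v_k$ and $N-k$ *small* points $\pm v_0/\sqrt N$, with alternating signs. As $N\to\infty$, we have $C\to\sum_jv_jv_j^{\mathrm T}$ and $\mathrm{opt}_1\to1$.

Let $H_j$ be the span of the $v_i$ with $i\ne j$, so that $\operatorname{dist}(v_j,H_j)^2=1/G_{jj}$. For $0<t<1$, let $G_r$ be the $r\times r$ matrix $tI+(1-t)J/r$. If $\theta=0$, take $G=G_{k+1}$. If $0<\theta<1$, take $G=(\gamma)\oplus G_k$, where $\theta<\gamma<1$. The case $\theta=1$ needs no example.

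We claim that every sequence of landmark sets has error at least $\min_j1/G_{jj}-o(1)$. If $S$ omits some $v_j$ with $j\ge1$, the range of $P$ lies in $H_j$. If $S$ omits all the small points, it lies in $H_0$. The claim holds in both cases. Otherwise, pass to a subsequence on which $|S|/N$ converges.

- **The limit is zero.** Moving the small landmarks to the origin changes $C_S$ by $o(1)$. The new scatter matrix has range $H_0$, and it dominates the scatter matrix of $0,v_1,\dots,v_k$. So the range of $P$ tends to $H_0$.

- **The limit is positive.** Along a further subsequence, $C_S\to wv_0v_0^{\mathrm T}+\sum_{j\ge1}v_jv_j^{\mathrm T}$ with $0\le w\le\theta$. Put $r_j=v_j^{\mathrm T}z$ and $r'=(r_1,\dots,r_k)$. The Rayleigh quotient of the limit at $z$ is
$$\frac{wr_0^2+|r'|^2}{\gamma r_0^2+r'^{\mathrm T}G_kr'}.$$
Since $w<\gamma$ and $\|G_k\|=1$, it is minimised only when $r'=0$. Again the range of $P$ tends to $H_0$.

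This proves the claim. Letting $t\to0$, and $\gamma\to\theta$ when $\theta>0$, gives the lower bounds $k+1$ and $\min\{k,1/\theta\}$.

## 4 Analysis

Could some other data set be substantially worse? We show in three parts that it cannot. The first part treats the trace norm and completes Theorem 2. The second and third give the upper bounds in Theorem 1, with and without spare dimensions. We assume $\lambda_{k+1}>0$ throughout.

### 4.1 The trace-norm case

Here $K=k$, and the error is $\operatorname{tr}(QC)$. We begin with an affine form of the volume-sampling bound of [7].

**Lemma 6** *Some set of $k+1$ landmarks has $\operatorname{tr}(QC)\le(k+1)\,\mathrm{opt}_1$.*

**Proof.** Let $s_j$ be the $j$-th elementary symmetric function of the $\lambda_i$. Let $d(S)$ be the Gram determinant of the edges from one point of $S$ to the others. The Cauchy–Binet formula, applied in principal coordinates, gives $\sum_{|S|=j+1}d(S)=Ns_j$.

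For an affinely independent set of $k+1$ points,
$$\operatorname{tr}(QC)=\sum_i\operatorname{dist}(x_i,\operatorname{aff}S)^2-N\operatorname{dist}(0,\operatorname{aff}S)^2.$$
Multiplying by $d(S)$ turns the right-hand side into $\sum_{i\notin S}d(S\cup\{i\})-N\det B_{SS}$. Summing over $S$ gives $(k+2)Ns_{k+1}-Ns_{k+1}$. The average of $\operatorname{tr}(QC)$ with weights $d(S)$ is therefore $(k+1)s_{k+1}/s_k$. Finally, $s_{k+1}\le s_k\,\mathrm{opt}_1$. □

Write $\|\cdot\|_{(k)}$ for the sum of the $k$ largest singular values.

**Lemma 7** *Every landmark set satisfies $\operatorname{tr}(QC)\le\mathrm{opt}_1+\|Q(C-C_S)Q\|_{(k)}$.*

**Proof.** Put $t=\nu_{k+1}$ and $M=P(C_S-tI)P+(C-C_S)$. Then $M\succeq0$ and $C\preceq tI+M$. Apply the triangle inequality to $M=M^{1/2}PM^{1/2}+M^{1/2}QM^{1/2}$. This gives
$$\|C\|_{(k)}\le kt+\|PMP\|_{(k)}+\|QMQ\|_{(k)}=\operatorname{tr}(PC)+\|Q(C-C_S)Q\|_{(k)}.$$
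Since $\mathrm{opt}_1=\operatorname{tr}C-\|C\|_{(k)}$, the result follows. □

**Proof of Theorem 2.** By Section 3.3 and Lemma 6, it remains to prove the upper bound $1/\theta$ when $\theta>0$.

Put $t=\mathrm{opt}_1/k$ and $w_i=((C+tI)^{-1/2}x_i,\,N^{-1/2})$, so that $\sum_i|w_i|^2\le2k+1$. Let $\pi=n/N-N^{-1/4}$. Select the points independently, with probability $\pi_i=1$ if $|w_i|^2>N^{-1/2}$ and $\pi_i=\pi$ otherwise.

Only $O(\sqrt N)$ points are of the first kind, so $|S|\le n$ with probability $1-o(1)$. Also
$$\mathbb E\,\Bigl\|\sum_{i\in S}\pi_i^{-1}w_iw_i^{\mathrm T}-\sum_iw_iw_i^{\mathrm T}\Bigr\|_2^2\le\frac{2k+1}{\pi\sqrt N}.$$
Choose an outcome for which $|S|\le n$ and this norm is $o(1)$. By (1),
$$\pi^{-1}C_S\succeq C-o(1)(C+tI),$$
uniformly in the data. Hence $C-C_S\preceq(1/\theta-1+o(1))C_S+o(t)I$. Since $\operatorname{tr}(QC_S)=\sum_{j>k}\nu_j\le\mathrm{opt}_1$, Lemma 7 completes the proof. □

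### 4.2 The case with spare dimensions

Lemma 4 suggests how the landmarks should be chosen. Fewer than $K$ of them should be influential points, so that these cannot fill the embedding. The rest should be sampled at a uniform rate. We measure influence by ridge leverage scores, as in [8, 9]. The following theorem lets us sample without logarithmic losses.

**Theorem 8 (Kyng, Luh and Song [10])** *Let $\xi_i$ be finitely many independent real random variables with finite support, and let $v_i$ be vectors. Some outcome satisfies*
$$\Bigl\|\sum_i(\xi_i-\mathbb E\xi_i)v_iv_i^{\mathrm T}\Bigr\|\le4\,\Bigl\|\sum_i\operatorname{Var}(\xi_i)\,|v_i|^2v_iv_i^{\mathrm T}\Bigr\|^{1/2}.\qquad\square$$

In this subsection, $\lesssim$ hides an absolute constant. Put $a=200^2$ and
$$d=k+\lceil K\rho\rceil,\qquad\tau=\frac1K\sum_{j=k+1}^{d}\lambda_j.$$

**Proposition 9** *If $a(k+1)\le K<n$, then some set of at most $n$ landmarks has $\|QCQ\|\lesssim\tau$.*

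Hölder's inequality gives
$$k^{1/p}\tau\le2\varepsilon\,\mathrm{opt}_p. \tag{9}$$
So Proposition 9 and Lemma 3 prove part 2 of Theorem 1.

**Proof.** Let $y_i$ be the projection of $x_i$ onto the first $d$ principal axes, and let $C'=\sum_iy_iy_i^{\mathrm T}$. The remainders satisfy
$$\Bigl\|\sum_i(x_i-y_i)(x_i-y_i)^{\mathrm T}\Bigr\|=\lambda_{d+1}\le\tau/\rho. \tag{10}$$
Put $w_i=((C'+a\tau I)^{-1/2}y_i,\,N^{-1/2})$. Then $\sum_iw_iw_i^{\mathrm T}\preceq I$ and $\sum_i|w_i|^2\le k+1+K/a\le2K/a$. Define
$$q_i=\min\{1,\,a|w_i|^2/16\},\qquad\pi_i=\max\{q_i,\,1/(8\rho)\}.$$
Thus $\sum q_i\le K/8$ and $\sum\pi_i\le n/4$. Call point $i$ *influential* if $q_i>1/(8\rho)$.

We append two coordinates which will count the selected points:
$$v_i=\bigl(w_i,\ \sqrt{q_i/K},\ \sqrt{\pi_i/n}\,\bigr).$$
Then $\|\sum_iv_iv_i^{\mathrm T}\|\le2$, and $|v_i|^2/\pi_i\le18/a$ whenever $\pi_i<1$. Let $\xi_i$ equal $1/\pi_i$ with probability $\pi_i$, and $0$ otherwise. Theorem 8 gives an outcome with deviation at most $4\sqrt{36/a}<1/8$. Let $S$ be its support.

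The last two diagonal entries show that $|S|\le n$ and that $S$ contains at most $K/4$ influential points. The first block shows that, for every unit vector $z$ and scalar $c$,
$$\Bigl|\sum_{i\in S}\frac{(y_i^{\mathrm T}z+c)^2}{\pi_i}-z^{\mathrm T}C'z-Nc^2\Bigr|\le\tfrac18\bigl(z^{\mathrm T}C'z+a\tau+Nc^2\bigr). \tag{11}$$

We first bound $\nu_{K+1}$. Let $z$ be a unit vector orthogonal to the influential landmarks and to the first $\lfloor3K/4\rfloor$ principal axes. These are at most $K$ linear conditions. We have $z^{\mathrm T}C'z\le\lambda_{\lfloor3K/4\rfloor+1}\le2\tau$. Every other landmark has $\pi_i=1/(8\rho)$. So (10), and (11) with $c=0$, give $\sum_{i\in S}(x_i^{\mathrm T}z)^2\lesssim\tau/\rho$. By the Courant–Fischer theorem,
$$\nu_{K+1}\lesssim\tau/\rho.$$

Now let $z$ be a unit vector in the range of $Q$, and take $c=-\bar x_S^{\mathrm T}z$. By (10),
$$\sum_{i\in S}(y_i^{\mathrm T}z+c)^2\le2\nu_{K+1}+2\tau/\rho\lesssim\tau/\rho.$$
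Since $1/\pi_i\le8\rho$, inequality (11) gives $z^{\mathrm T}C'z\lesssim\tau$. By (10), also $z^{\mathrm T}Cz\lesssim\tau$. □

### 4.3 The case without spare dimensions

When $K=k$, there is no room for the noise carried by the influential landmarks. We therefore take so few of them that a small tilt of the principal subspace absorbs most of it.

In this subsection, $\lesssim$ hides a fixed polynomial in $k$. Put
$$\tau_1=\sum_{j=k+1}^{k+\lceil\rho\rceil}\lambda_j.$$

**Proposition 10** *If $k\le K<n$, then some set of at most $n$ landmarks has $\|QCQ\|\lesssim\tau_1$.*

If $K<a(k+1)$, then $\tau_1\le K\tau\lesssim\tau$. So part 3 of Theorem 1 follows from Propositions 9 and 10, Lemma 3 and (9).

**Proof.** Increasing $K$ can only decrease $\|QCQ\|$, so take $K=k$. Put $r=k+1$. If $n<2r$, then $\mathrm{opt}_1\le n\tau_1\lesssim\tau_1$ and Lemma 6 suffices. Assume that $n\ge2r$.

Let $u_i\in\mathbb R^r$ consist of the constant $N^{-1/2}$ and the first $k$ principal coordinates of $x_i$, scaled so that $\sum_iu_iu_i^{\mathrm T}=I$. Split $x_i$ into its components along the first $k$ axes, the next $\lceil\rho\rceil$ axes, and the rest:
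$$x_i=Mu_i+t_i+s_i,\qquad\sum_i|t_i|^2=\tau_1,\qquad\Bigl\|\sum_is_is_i^{\mathrm T}\Bigr\|\le\tau_1/\rho.$$
Exclude from selection the points with $|t_i|^2>4\tau_1|u_i|^2$. Over these points, $\sum|u_i|^2\le1/4$. Call a remaining point *influential* if $|u_i|^2>1/(512r\rho)$, and *ordinary* otherwise.

*Influential landmarks.* Among sets of influential points, including the empty set, choose $S_1$ to maximise
$$(4r)^{|S_1|}\det\operatorname{Gram}\bigl(u_i/|u_i|:i\in S_1\bigr).$$
Then $|S_1|\le r$. Let $E$ be the span of the chosen $u_i$.

Deleting a point cannot increase the objective. So each chosen unit vector has squared distance at least $1/(4r)$ from the span of the others. Their inverse Gram matrix therefore has trace at most $4r^2$. This has two consequences:
$$|v|^2\lesssim\rho\sum_{i\in S_1}(u_i^{\mathrm T}v)^2\quad\text{for }v\in E, \tag{12}$$
and there is a matrix $Z$ with $Zu_i=t_i$ for all $i\in S_1$ and $\|Z\|^2\lesssim\tau_1$.

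Adding a point cannot increase the objective either. So every influential point has $\operatorname{dist}(u_i,E)^2\le|u_i|^2/(4r)$, and these squared distances sum to at most $1/4$. Let $\Gamma$ be the sum of $u_iu_i^{\mathrm T}$ over the ordinary points. It follows that $\Gamma\preceq I$, and that $v^{\mathrm T}\Gamma v\ge|v|^2/2$ for $v\in E^\perp$.

*Ordinary landmarks.* Form $S_2$ by selecting each ordinary point independently with probability $\pi=1/(8\rho)$. The expected squared Frobenius norm of $\pi^{-1}\sum_{S_2}u_iu_i^{\mathrm T}-\Gamma$ is at most $1/64$. By Markov's inequality, each of the following fails with probability at most $1/4$:
$$\Bigl\|\pi^{-1}\sum_{i\in S_2}u_iu_i^{\mathrm T}-\Gamma\Bigr\|\le\frac14,\qquad|S_2|\le\frac n2,\qquad\sum_{i\in S_2}|t_i|^2\le4\pi\tau_1.$$
Fix an outcome satisfying all three, and put $S=S_1\cup S_2$. Then $|S|\le n$.

Write any $v\in\mathbb R^r$ as $v_1+v_2$, with $v_1\in E$ and $v_2\in E^\perp$. Inequality (12) controls $v_1$, while
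$$\Bigl(\pi^{-1}\sum_{i\in S_2}(u_i^{\mathrm T}v)^2\Bigr)^{1/2}\ge\tfrac12|v_2|-2|v_1|.$$
Together these give
$$|v|^2\lesssim\rho\sum_{i\in S}(u_i^{\mathrm T}v)^2\quad\text{for all }v\in\mathbb R^r. \tag{13}$$

*The error.* Write $x_i=(M+Z)u_i+\zeta_i$, where $\zeta_i=t_i-Zu_i+s_i$. By construction,
$$\Bigl\|\sum_{i\in S}\zeta_i\zeta_i^{\mathrm T}\Bigr\|\lesssim\tau_1/\rho,\qquad\Bigl\|\sum_{i=1}^N\zeta_i\zeta_i^{\mathrm T}\Bigr\|\lesssim\tau_1.$$
One coordinate of $u_i$ is constant, so the points $(M+Z)u_i$ lie in an affine subspace of dimension at most $k$. Hence $\nu_{k+1}\lesssim\tau_1/\rho$.

Let $z$ be a unit vector in the range of $Q$, and let $c=-\bar x_S^{\mathrm T}z$. There is a vector $v\in\mathbb R^r$ with $x_i^{\mathrm T}z+c=u_i^{\mathrm T}v+\zeta_i^{\mathrm T}z$ for all $i$. Summing squares over $S$ gives $\sum_S(u_i^{\mathrm T}v)^2\lesssim\tau_1/\rho$, so $|v|^2\lesssim\tau_1$ by (13). Summing over all the data now gives
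$$z^{\mathrm T}Cz\le\sum_{i=1}^N(x_i^{\mathrm T}z+c)^2\le2|v|^2+2\sum_{i=1}^N(\zeta_i^{\mathrm T}z)^2\lesssim\tau_1.\qquad\square$$

**Caveat.** The upper bounds are existence results. They use the principal axes of the whole data set, and we do not claim that these landmarks can be found from $nN$ distances. The lower bound in Theorem 1 does not cover $k=1$. For $k\le K<Ak$, the precise dependence on $k$ remains undetermined outside the setting of Theorem 2.

## 5 Discussion

We compare the results with earlier work on two related problems.

### 5.1 Nyström method

Apart from centring, Steps 2 and 3 form the Nyström approximation with its core matrix truncated to rank $K$ [5]. Additive error bounds for that approximation appear in [11, 12]. It has been observed that truncating after the extension is preferable to truncating the core [13, 14], in agreement with the advice in [3].

Theorem 1 measures the difference. For fixed $k\ge2$ and $k<n\le N/A$, the order of $R_p-1$ is as follows.

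| Norm | $K=k$ | General $K$ | $K=n-1$ |
|---|---|---|---|
| Trace | $1$ | $1/K$ | $1/n$ |
| Frobenius | $\sqrt{N/n}$ | $\sqrt{N/(nK)}$ | $\sqrt N/n$ |
| Operator | $N/n$ | $N/n$ | $N/n$ |

The last column is closest to what was known. Its trace and operator rates are those of column subset selection [15, 16], and its upper bounds follow, up to logarithms, from ridge leverage sampling [9]. Its Frobenius lower bound agrees with [6] when the ratio is large, and is stronger when the ratio is close to $1$.

Lower bounds which use only the span of the landmarks, such as those of [6], cannot detect the dependence on $K$. Our lower bound also applies to the uncentred method, since a landmark set consisting of pairs $\pm y$ has mean zero.

### 5.2 Unweighted subsets

Dereziński, Warmuth and Hsu [17] showed that unweighted volume sampling may need a constant fraction of the data to solve a least-squares problem accurately. That result concerns one sampling distribution, whereas Theorem 2 concerns every subset.

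Equal weights are essential to Theorem 2. Cohen et al. [18] show that $O(k/\alpha^2)$ reweighted points determine a principal subspace whose trace error is within a factor $1+\alpha$ of the optimum. The limit $k+1$ therefore arises because Step 2 treats all landmarks alike.

## Conclusion

For fixed $k\ge2$, and with at most a small fixed fraction of the data as landmarks, the worst-case Frobenius accuracy of Landmark MDS on Euclidean data is governed by the product $nK$. An error within a factor $1+\alpha$ of classical MDS requires $nK$ to be at least of order $N/\alpha^2$, and this order suffices. No rule for selecting landmarks can improve on it. A better guarantee requires either assumptions on the data or a change to the later steps of the algorithm.

## References

[1] W. S. Torgerson, *Theory and Methods of Scaling*. New York: Wiley, 1958.

[2] L. Mirsky, "Symmetric gauge functions and unitarily invariant norms," *Quarterly Journal of Mathematics*, vol. 11, pp. 50–59, 1960.

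[3] V. de Silva and J. B. Tenenbaum, "Sparse multidimensional scaling using landmark points," technical report, Stanford University, 2004.

[4] E. Arias-Castro, A. Javanmard, and B. Pelletier, "Perturbation bounds for Procrustes, classical scaling, and trilateration, with applications to manifold learning," *Journal of Machine Learning Research*, vol. 21, 2020.

[5] J. C. Platt, "FastMap, MetricMap, and Landmark MDS are all Nyström algorithms," in *Proceedings of AISTATS*, 2005.

[6] S. Wang and Z. Zhang, "Improving CUR matrix decomposition and the Nyström approximation via adaptive sampling," *Journal of Machine Learning Research*, vol. 14, pp. 2729–2769, 2013.

[7] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang, "Matrix approximation and projective clustering via volume sampling," *Theory of Computing*, vol. 2, pp. 225–247, 2006.

[8] A. El Alaoui and M. W. Mahoney, "Fast randomized kernel ridge regression with statistical guarantees," in *Advances in Neural Information Processing Systems 28*, 2015.

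[9] C. Musco and C. Musco, "Recursive sampling for the Nyström method," in *Advances in Neural Information Processing Systems 30*, 2017.

[10] R. Kyng, K. Luh, and Z. Song, "Four deviations suffice for rank 1 matrices," *Advances in Mathematics*, vol. 375, 2020.

[11] P. Drineas and M. W. Mahoney, "On the Nyström method for approximating a Gram matrix for improved kernel-based learning," *Journal of Machine Learning Research*, vol. 6, pp. 2153–2175, 2005.

[12] S. Kumar, M. Mohri, and A. Talwalkar, "Sampling methods for the Nyström method," *Journal of Machine Learning Research*, vol. 13, pp. 981–1006, 2012.

[13] J. A. Tropp, A. Yurtsever, M. Udell, and V. Cevher, "Fixed-rank approximation of a positive-semidefinite matrix from streaming data," in *Advances in Neural Information Processing Systems 30*, 2017.

[14] F. Pourkamali-Anaraki and S. Becker, "Improved fixed-rank Nyström approximation via QR decomposition: Practical and theoretical aspects," *Neurocomputing*, vol. 363, 2019.

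[15] V. Guruswami and A. K. Sinop, "Optimal column-based low-rank matrix reconstruction," in *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 2012.

[16] C. Boutsidis, P. Drineas, and M. Magdon-Ismail, "Near-optimal column-based matrix reconstruction," *SIAM Journal on Computing*, vol. 43, no. 2, pp. 687–717, 2014.

[17] M. Dereziński, M. K. Warmuth, and D. Hsu, "Leveraged volume sampling for linear regression," in *Advances in Neural Information Processing Systems 31*, 2018.

[18] M. B. Cohen, S. Elder, C. Musco, C. Musco, and M. Persu, "Dimensionality reduction for k-means clustering and low rank approximation," in *Proceedings of the ACM Symposium on Theory of Computing*, 2015.
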